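# Sharp thresholds for computing the sensitivities of the Pearson correlation coefficient and its p-value in convex polygons

Claude

*Autonomous unpublished manuscript*

## Abstract

How far one new observation can move a sample correlation depends on where it is allowed to fall. Harary showed that in a rectangle the worst-case changes in the Pearson correlation coefficient and its p-value follow from eight candidate points, and conjectured a similar theory for the polygonal regions of linear programming. We locate the limit of such a theory. Take $n$ observations whose correlation $r$ is bounded away from $0$ and $\pm1$, inside a convex polygon that reaches Mahalanobis distance $R$ from their mean. As $n\to\infty$, the largest strengthening of the correlation, its largest absolute change, and the largest change in its p-value have sharp thresholds at $R$ of order $n^{1/4}$, $n^{1/3}$ and $n^{3/8}$, respectively. We determine all three leading constants. Below the threshold there are at most four worst-case points, and an $m$-gon is handled in $O(\log m)$ operations once the sample moments are known. Above it, for suitable datasets, every algorithm must read $\Omega(m)$ vertices. When the polygon is the projection of a system of linear inequalities, computation to high accuracy passes at the same threshold from polynomial time to NP-hard.

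## 1 Introduction

The Pearson correlation coefficient (PCC) is often reported while data are still arriving, so it is useful to know how much the next observation could change it. Harary [1] called the largest such change over a feasible region the *primary sensitivity*. For rectangles, he showed that the sensitivities of the PCC and its p-value can be computed in constant time from Welford's running moments [2].

Feasible regions are often not rectangular. Two measurements may be subject to joint constraints, or may be two of many quantities tied together by budgets and capacities. Harary named the rectangular domain as a main limitation of his work and conjectured that his results adapt to piecewise linear boundaries, with basic feasible solutions in place of corners. Optimizing over each edge in turn does handle an $m$-gon in $O(m)$ operations. However, a polygon obtained by projecting a linear system may have exponentially many edges. The question is whether the worst case can still be found without examining them all.

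The effect of a single point on the PCC has long been studied. Devlin, Gnanadesikan and Kettenring [3] used the hyperbolic contours of its influence function to detect outliers, and Farnsworth [4] solved for the points that produce a prescribed correlation. Bounding the PCC is NP-hard when every observation is known only up to an interval [5], but that problem has many free points. Some other functions of two linear forms are NP-hard to optimize over polytopes [6, 7], although broad classes of them admit approximation schemes [8]. These results do not say when the one-point problem is hard. In that problem the objective and the region are linked, because the region must contain the data that define the objective.

We show that the answer depends on the Mahalanobis radius $R$ of the region. There are three critical radii.

| Quantity | Critical radius |
|---|---|
| Largest strengthening of the PCC | $(\theta_+\, n/\lvert r\rvert)^{1/4}$, where $\theta_+=\sqrt{1+2/\sqrt3}\approx1.468$ |
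| Primary sensitivity of the PCC | $(\theta_r\, n/\lvert r\rvert)^{1/3}$, where $\theta_r\approx0.759$ is algebraic |
| Primary sensitivity of the p-value | $n^{3/8}\big/\big(r^2\ln(2/\sqrt{1-r^2})\big)^{1/8}$ |

Suppose that $n$ is large, $r$ is bounded away from $0$ and $\pm1$, and the region is convex. If $R$ is below the critical radius by any fixed factor, four unimodal searches find the worst case (Theorem 4.1). If $R$ may exceed it by any fixed factor, there is a dataset for which the edge-by-edge method is optimal, and for which high-accuracy computation from a linear system is NP-hard (Theorem 5.6).

Unimodal search in convex polygons is standard [9], and the last step of our NP-hardness proof adapts a polytope of Matsui [7]. The contribution here is to determine where each applies. To our knowledge, the thresholds and the datasets attaining them are new.

Section 2 collects definitions. Section 3 studies the worst-case points, Section 4 gives the algorithm, and Section 5 proves the matching lower bounds. Sections 6 and 7 discuss the results and conclude.

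## 2 Prerequisites

**Table 1: Key notation**

| Symbol | Description |
|---|---|
| $D$, $n$, $N$ | Dataset, its size, and $n+1$ |
| $r$, $p(D)$ | PCC of $D$ and its two-sided p-value |
| $\mathcal F$, $R$ | Feasible region and its Mahalanobis radius |
| $z=(\alpha,\beta)$ | New point in whitened coordinates |
| $f(z)$, $p_+(z)$ | PCC and p-value of $D\cup\{z\}$ |
| $h$, $w$, $\chi$ | $\lvert z\rvert^2/N$, $\ 2\alpha\beta/N$, $\ \sqrt{1+h}$ |
| $\Omega$ | Regular zone (Definition 3.2) |

Throughout, $D$ is a multiset of $n\ge3$ points in the plane, not all on one line, and $\mathcal F\supseteq D$ is compact and convex. Hence $|r|<1$, and the mean of $D$ is interior to $\mathcal F$.

**Definition 2.1.** The *primary sensitivities* [1] are
$$\Delta_1r=\max_{z\in\mathcal F}|f(z)-r|,\qquad \Delta_1p=\max_{z\in\mathcal F}|p_+(z)-p(D)|.$$
For $r\neq0$, the *upward sensitivity* is $\Delta_1^+r=\max_{z\in\mathcal F}\operatorname{sgn}(r)(f(z)-r)$. In each case we call the maximized function the *objective* $J$, and its maximizers the *worst-case points*.

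Reflecting the data and the region in a coordinate axis changes the signs of $r$ and $f$ and preserves all three sensitivities. We call the result the *mirrored instance*.

Let $\bar x,\bar y,s_x,s_y$ be the means and biased standard deviations of $D$. For a new point $(x_N,y_N)$, put
$$x=\frac{x_N-\bar x}{\sqrt N s_x},\qquad y=\frac{y_N-\bar y}{\sqrt N s_y}.$$
Choose $|\psi|<\pi/4$ with $\sin2\psi=r$, and define *whitened coordinates* $z=(\alpha,\beta)$ by
$$\sqrt N\,x=\alpha\cos\psi+\beta\sin\psi,\qquad \sqrt N\,y=\alpha\sin\psi+\beta\cos\psi. \tag{1}$$
In these coordinates $D$ has mean zero and identity covariance. Conversely, (1) turns any dataset with these moments into one with PCC $r$.

**Definition 2.2.** The *Mahalanobis radius* of $\mathcal F$ is $R=\max_{z\in\mathcal F}|z|$. Put
$$\theta_+=\sqrt{1+\frac2{\sqrt3}},\qquad M=\min_{0<a<1}\frac{3+2a^2+a^4}{a(1-a)},\qquad \theta_r=\sqrt{\frac8M},\qquad \omega=\frac1{|r|}\ln\frac2{\sqrt{1-r^2}}.$$
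The *critical radii* of $\Delta_1^+r$, $\Delta_1r$ and $\Delta_1p$ are, respectively,
$$R_+=\Big(\frac{\theta_+n}{|r|}\Big)^{1/4},\qquad R_r=\Big(\frac{\theta_rn}{|r|}\Big)^{1/3},\qquad R_p=\Big(\frac{n^3}{\omega|r|^3}\Big)^{1/8}.$$
We write $Q$ for any one of the three sensitivities and $R_Q$ for its critical radius.

**Definition 2.3.** We use two input models.

- A *vertex array* lists the $m$ vertices of $\mathcal F$ in cyclic order, and the first and second moments of $D$ are given. Arithmetic, comparisons, roots of polynomials of bounded degree, and Student's distribution function have unit cost.
- A *linear description* is a rational system of linear inequalities, in any number of variables, whose solution set projects onto $\mathcal F$ in the two original coordinates. Here $D$ is rational, $L$ is the total bit length of $D$ and the system, and we count bit operations.

We need two known formulas.

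**Theorem 2.4 (Update formula [1, 2]).** The updated PCC is
$$f=\frac{r+xy}{\sqrt{(1+x^2)(1+y^2)}}.$$

**Theorem 2.5 (Student's t-test in integral form).** A PCC $\rho$ computed from $k$ points has p-value
$$c_k\int_{|\rho|}^1(1-t^2)^{(k-4)/2}\,dt,\qquad c_k=\frac{2}{\mathrm B\left(\frac12,\frac{k-2}2\right)}.$$

The inclusion $D\subseteq\mathcal F$ will enter mainly through the next fact. Its proof is the product argument behind the Bhatia–Davis variance inequality [10].

**Proposition 2.6.** If $\mathcal F$ lies in the half-planes $\langle e_1,z\rangle\le c_1$ and $\langle e_2,z\rangle\le c_2$, then $c_1c_2+\langle e_1,e_2\rangle\ge0$.

*Proof.* Average the nonnegative product $(c_1-\langle e_1,z\rangle)(c_2-\langle e_2,z\rangle)$ over $D$. ∎

## 3 Primary sensitivity in convex regions

### 3.1 The regular zone

We first find where the level curves of $f$ bend in the same way as the hyperbolas of [3].

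**Proposition 3.1.**

(I) We have $f=G/\sqrt{1-r^2+G^2}$, where $G=(r(2+h)+w)/(2\chi)$. Thus $f$ is a strictly increasing function of
$$g(z):=N(G-r)=\frac1\chi\left(\alpha\beta+\frac{r|z|^4}{2N(1+\chi)^2}\right), \tag{2}$$
and $f=r$ exactly when $g=0$.

(II) The radial derivative $\langle\nabla f(z),z\rangle$ has the sign of $w(2+h)+rh^2$.

(III) The origin is the only critical point of $f$. At any other point, the second derivative of $f$ along the tangent line to the level curve has the sign of $rh^2-w(2+3h)$.

*Proof.* By (1), $xy=(w+rh)/2$ and $x^2+y^2=h+rw$. Put $X=1+x^2$ and $Y=1+y^2$. Then $XY=(r+xy)^2+(1-r^2)\chi^2$ and $G=(r+xy)/\chi$, which gives the formula for $f$. Equation (2) follows from $2+h-2\chi=h^2/(1+\chi)^2$.

For (II), replace $(h,w)$ by $(th,tw)$. The derivative of $G$ at $t=1$ is $(w(2+h)+rh^2)/(4\chi^3)$.

For (III), put $d_1=y-rx$ and $d_2=x-ry$. As in [1],
$$f_x=\frac{d_1}{X^{3/2}Y^{1/2}},\qquad f_{xx}=-\frac{rX+3xd_1}{X^{5/2}Y^{1/2}},\qquad f_{xy}=\frac{1+rxy}{(XY)^{3/2}},$$
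and $f_y,f_{yy}$ are obtained by symmetry. The gradient vanishes only if $d_1=d_2=0$, that is, at the origin. Elsewhere $v=(d_2X,-d_1Y)$ is tangent to the level curve. With $E=d_2x+d_1y$, the Hessian $\mathbf H$ satisfies
$$-\sqrt{XY}\;v^\top\mathbf Hv=r(d_1^2+d_2^2)+2d_1d_2+rE^2+3d_1d_2E.$$
Substitute
$$E=(1-r^2)h,\qquad 2d_1d_2=(1-r^2)(w-rh),\qquad d_1^2+d_2^2=(1-r^2)(h-rw).$$
The right side becomes $\tfrac12(1-r^2)^2\big(w(2+3h)-rh^2\big)$. ∎

**Definition 3.2.** The *regular zone* is
$$\Omega=\{z:\ w(2+h)+rh^2\ge0\ \text{ and }\ w(2+3h)-rh^2\ge0\}.$$
The *sectors* are the two open quadrants in which $\alpha\beta>0$. For a ray $\ell$ from the origin into a sector, put $\Phi(\ell)=\max\{f(z):z\in\ell\cap\mathcal F\cap\Omega\}$.

**Proposition 3.3.** Every maximizer $z^*$ of $f$ on $\mathcal F$ lies on $\partial\mathcal F$ and satisfies the first inequality defining $\Omega$. If $r\le0$, then $z^*\in\Omega$. Every point of $\Omega$ with $f>r$, and in particular every maximizer in $\Omega$, lies in a sector.

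*Proof.* By (2), $f>r$ at points near the origin with $\alpha=\beta\neq0$. So $f(z^*)>r$, and $z^*$ is not a critical point. Hence $z^*\in\partial\mathcal F$. The segment from $0$ to $z^*$ is feasible, so the radial derivative at $z^*$ is nonnegative. This is the first inequality, and for $r\le0$ it implies the second.

Adding the two inequalities gives $w\ge0$ on $\Omega$. If $w=0$ there, then $rh^2=0$ and so $g=0$. ∎

**Lemma 3.4.** If a ray $\ell$ lies strictly between rays $\ell_0$ and $\ell_1$ of one sector, then $\Phi(\ell)>\min\{\Phi(\ell_0),\Phi(\ell_1)\}$.

*Proof.* On each ray of the sector, $c=w/h$ is a positive constant. After division by $h$, the two expressions defining $\Omega$ are affine in $h$ and positive at $h=0$. So $\Omega$ meets the ray in an initial segment, possibly unbounded, on which $f$ increases strictly.

Let $\rho=\min\{\Phi(\ell_0),\Phi(\ell_1)\}>r$, and choose $z_i\in\ell_i\cap\mathcal F\cap\Omega$ with $f(z_i)=\rho$. For $0<t<1$, consider the ray through $e(t)=(1-t)z_0+tz_1$. Since $c$ is the sine of twice the polar angle, its value on this ray exceeds its value on $\ell_i$ for some $i$. At distance $|z_i|$ along the ray, we therefore have $f>\rho$, and both inequalities defining $\Omega$ are strict.

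It follows that the ray contains exactly one point $z(t)\in\Omega$ with $f=\rho$, and that both inequalities are strict there. By the implicit function theorem, $z(t)$ is smooth on $(0,1)$. It is bounded and $\Omega$ is closed, so by uniqueness it tends to $z_0$ and $z_1$ at the endpoints.

Write $e(t)=u(t)z(t)$, so that $u(0)=u(1)=1$. Differentiate this identity and $f(z(t))=\rho$ twice. Since $\langle\nabla f,z'\rangle=0$, Proposition 3.1(III) gives
$$u''\langle\nabla f,z\rangle=-u\langle\nabla f,z''\rangle=u\,z'^\top(\nabla^2f)\,z'<0.$$
Thus $u$ is strictly concave, and $u>1$ on $(0,1)$. Because $e(t)\in\mathcal F$, the point $z(t)$ is interior to $\mathcal F$. It is also interior to $\Omega$. Moving it slightly outward gives a value of $f$ above $\rho$. ∎

By compactness, Proposition 3.3 and Lemma 3.4, each sector has a unique *best ray* maximizing $\Phi$. A maximizer of $f$ that lies in $\Omega$ is the point where a best ray leaves $\mathcal F$.

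### 3.2 Maximizers outside the regular zone

For $r>0$, the difficult points lie close to the whitened axes. Given a length $A>0$, define *rescaled coordinates* $(a,b)$ by
$$z=(Aa,\kappa b),\qquad \kappa=\frac{rA^3}{4N}. \tag{3}$$

**Proposition 3.5.** Let $n\to\infty$, with $r$ in a compact subset of $(0,1)$.

(I) If $A=o(\sqrt n)$, then $\Gamma_n(a,b):=2g(Aa,\kappa b)/(A\kappa)$ converges to
$$\Gamma(a,b)=2ab+a^4,$$
together with its first derivatives, uniformly on bounded sets.

(II) Uniformly on any disc $|z|\le o(\sqrt n)$, we have $f=r+o(1)$ and
$$f-r=(1-r^2+o(1))\frac gN,\qquad \frac{p_+}{p(D)}=(1+o(1))\sqrt{1-r^2}\;e^{-(r+o(1))g}. \tag{4}$$

*Proof.* By (2),
$$\Gamma_n=\frac1\chi\Big(2ab+\frac4{(1+\chi)^2}\big(a^2+(\kappa/A)^2b^2\big)^2\Big),\qquad \chi^2=1+\frac{A^2a^2+\kappa^2b^2}N.$$
Both $A^2/N$ and $\kappa/A$ tend to zero, which gives (I).

In (II) we have $G-r\to0$, and the derivative of $f$ with respect to $G$ at $G=r$ is $1-r^2$. The integral in Theorem 2.5 is asymptotic to $(1-\rho^2)^{(k-2)/2}/(k\rho)$, uniformly for $\rho$ in compact subsets of $(0,1)$. Also $c_{k+1}/c_k\to1$, and $1-f^2=(1-r^2)/(1+G^2-r^2)$. The ratio of p-values is therefore
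$$(1+o(1))\sqrt{1-r^2}\,(1+G^2-r^2)^{-(n-1)/2},$$
which gives (4). ∎

The constant $\omega$ is chosen so that $\sqrt{1-r^2}\,e^{r\omega}=2$. Asymptotically, then, $g=-\omega$ is the level at which the p-value doubles.

The level curve $\Gamma=3$ is $b=(3/a-a^3)/2$. It is convex for $0<a\le1$ and has an inflection point at $(1,1)$. Its tangent at $a=t\in(0,1]$ is
$$T_t(a)=\pi_t-\mu_ta,\qquad \pi_t=t^3+\frac3t,\qquad \mu_t=\frac32\big(t^2+t^{-2}\big).$$
In particular $T_1(a)=4-3a$, and $\pi_t\ge4$ for all $t$. We will use
$$\min_{0<t\le1}\frac{3+\mu_t}{\pi_t}=\theta_+,\qquad\text{attained at }\tau=(2\sqrt3-3)^{1/2}. \tag{5}$$
Indeed, the ratio equals $3(1+t^2)^2/(2t(3+t^4))$. Its derivative has the sign of $(1-t^2)(t^4+6t^2-3)$, and its value at $\tau$ is $1/\tau=\theta_+$.

Call a sequence of instances *irregular* if $n\to\infty$, $r$ converges in $(0,1)$, $R=o(\sqrt n)$, and each instance has a maximizer $z^*\notin\Omega$ of $f$. We normalize such a sequence as follows.

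By Proposition 3.3, $z^*$ satisfies the first inequality defining $\Omega$ and violates the second. So $|w|\le rh^2/2$ there, that is, $|\alpha\beta|\le r|z|^4/(4N)$. The maps $z\mapsto-z$ and $\sigma(\alpha,\beta)=(-\beta,-\alpha)$ preserve $g$ and the first two moments of $D$. Using them, we may assume that $z^*=(A,\beta^*)$ with $A\ge|\beta^*|$. We use this $A$ in (3).

The bound on $|\alpha\beta|$ first gives $\beta^*=o(A)$, and then $|\beta^*|\le(1+o(1))\kappa$. After passing to a subsequence, $\beta^*/\kappa\to b_*\in[-1,1]$. Optimality of $z^*$ and Proposition 3.5 now show that, throughout $\mathcal F$,
$$\Gamma_n\le2b_*+1+o(1)\le3+o(1),\qquad q_na+b\le c_n, \tag{6}$$
where $q_n\to b_*+2$ and $c_n\to2b_*+2$. The last inequality is the first-order condition at $z^*$.

**Lemma 3.6.** In a normalized irregular sequence, $\liminf rA^4/N\ge\theta_+$.

*Proof.* We have $rA^4/N=4A\kappa$. Suppose that $A\kappa\to K<\infty$ along a subsequence.

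Consider the convex function on $a>0$ that equals $(3/a-a^3)/2$ for $a\le1$ and $4-3a$ for $a\ge1$. Let $V$ be the open region above its graph. We have $\Gamma>3$ on $V$, where for $a\ge1$ we use $\Gamma(a,4-3a)-3=(a-1)^3(a+3)$.

Since $\sigma$ preserves $g$, (6) shows that each compact convex subset of $V$ is eventually disjoint from the rescaled set $\sigma\mathcal F$. Separate the two sets, exhaust $V$, and take a diagonal subsequence. This gives half-planes $\mu a+\nu b\le c$ containing $\sigma\mathcal F$ whose unit coefficient vectors $(\mu,\nu,c)$ converge. The limit satisfies $c\ge0$, and $\mu a+\nu b\ge c$ on $V$.

Apply Proposition 2.6 to (6) and to these half-planes. As constraints on $\mathcal F$, their normals are $(q_n/A,1/\kappa)$ and $(-\nu/\kappa,-\mu/A)$. In the limit,
$$K(2b_*+2)\,c\ge(b_*+2)\nu+\mu. \tag{7}$$

The set $V$ contains rays in the directions $(0,1)$ and $(1,-3)$, so $\nu\ge0$ and $\mu\ge3\nu$. If $\nu=0$, then $\mu a\ge c$ for all $a>0$. This forces $c=0$ and $\mu=1$, contrary to (7).

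We may therefore scale to $\nu=1$, and then $\mu=\mu_t$ for some $t\in(0,1]$. The boundary point of $V$ at $a=t$ gives $c\le\pi_t$. By (7) we have $b_*>-1$, and since $b_*\le1$,
$$4K\ge\frac1{\pi_t}\Big(2+\frac{2(1+\mu_t)}{1+b_*}\Big)\ge\frac{3+\mu_t}{\pi_t}\ge\theta_+. \qquad ∎$$

The next lemma expresses a tradeoff. Inequality (6) bounds $\mathcal F$ from above, so the data can have unit variance only if $\mathcal F$ extends far enough below the mean.

**Lemma 3.7.** In a normalized irregular sequence, $\mathcal F$ contains a point $(0,-d)$ with $d\ge(1-o(1))/(4\kappa)$, in whitened coordinates.

*Proof.* Let $(0,-d)$ be the lowest point of $\mathcal F$ on the $\beta$-axis. Since the origin is interior, a supporting half-plane there has the form $s\alpha-\beta\le d$. It contains $z^*$, so $s\le(\beta^*+d)/A$. Apply Proposition 2.6 to this half-plane and to (6):
$$1\le c_n\kappa d+\frac{sq_n\kappa}A\le\kappa d\Big(c_n+\frac{q_n}{A^2}\Big)+\frac{q_n\kappa\beta^*}{A^2}.$$
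Here $A\to\infty$ by Lemma 3.6, $\kappa\beta^*/A^2\to0$, and $c_n\le4+o(1)$. ∎

**Lemma 3.8.** For every $\eta\in(0,1/2)$ there is an $n_0$ with the following property. Suppose that $n\ge n_0$, $\eta\le r\le1-\eta$ and $R\le(1-\eta)R_Q$. Then every worst-case point for $Q$ is a minimizer of $f$, or a maximizer of $f$ that lies in $\Omega$.

*Proof.* Suppose there are counterexamples with $n\to\infty$. Since $R=o(\sqrt n)$, eventually $f>0$ on $\mathcal F$, so every worst-case point is a maximizer or minimizer of $f$. We thus obtain a normalized irregular sequence in which $z^*$ is a worst-case point and $A\le(1-\eta)R_Q$. There are three cases.

(i) $Q=\Delta_1^+r$. Then $rA^4/N\le(1-\eta)^4\theta_+$, contrary to Lemma 3.6.

(ii) $Q=\Delta_1r$. Then $4\kappa\le(1-\eta)^3\theta_r$. By Lemma 3.7, the rescaled region eventually contains $(0,-c)$ for a constant $c>4/\theta_r^2=M/2$. On the segment from this point to $z^*$, the function $\Gamma_n$ tends to
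$$-2c\,a(1-a)+2b_*a^2+a^4.$$
At the value of $a$ attaining $M$, this is less than $-3$. By (4) and (6), some feasible point lowers the PCC by more than $z^*$ raises it. So $z^*$ is not a worst-case point.

(iii) $Q=\Delta_1p$. Put $\bar A=(1-\eta)R_p$ and $\bar\kappa=r\bar A^3/(4N)$. Then $\kappa\le\bar\kappa\asymp n^{1/8}$ and $\kappa/A\le\bar\kappa/\bar A\asymp n^{-1/4}$. By Lemma 3.7, $\mathcal F$ contains $(0,-d)$ with $d\sim1/(4\bar\kappa)$. By Lemma 3.6, $d/A=O(n^{-3/8})$.

The segment from $(0,-d)$ to $z^*$ therefore has slope of absolute value at most some $s\sim\bar\kappa/\bar A$. It contains a point with $\alpha=d/(2s)\asymp n^{1/8}$, because this is less than $A$. At that point $-3d/2\le\beta\le-d/2$ and $|z|^4/N\to0$. Hence
$$g\le-\frac{d^2}{4s}+o(1)=-\frac{\bar A}{64\bar\kappa^3}+o(1)=-\frac{\omega}{(1-\eta)^8}+o(1).$$
By (4), this point eventually has $p_+>2p(D)$. It changes the p-value by more than $p(D)$. The point $z^*$ cannot do so, since (4) gives $0\le p_+(z^*)<p(D)$. Again $z^*$ is not a worst-case point. ∎

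## 4 Main algorithm

The algorithm searches two sectors of the given instance and two of the mirrored instance. These four searches replace the four corners of the rectangle in [1].

**Algorithm 1.** SectorSearch$(D,\mathcal F,J)$

1. Set $Z\leftarrow\emptyset$.
2. For the given instance and the mirrored instance, and for each of their two sectors:
   - (a) Locate the range of vertices in the sector by binary search.
   - (b) Run ternary search for $\Phi$ on the rays through these vertices, until the remaining cone meets $O(1)$ edges.
   - (c) On each of these edges, find a maximizer of that instance's $f$. Add the corresponding point of the given instance to $Z$.
3. Return $\max_{z\in Z}J(z)$.

**Theorem 4.1.** For every $\eta\in(0,1/2)$ there is an $n_0$ such that the following holds for each $Q\in\{\Delta_1^+r,\Delta_1r,\Delta_1p\}$. Let $n\ge n_0$ and $\eta\le|r|\le1-\eta$, and let $\mathcal F\supseteq D$ be a convex polygon with $R\le(1-\eta)R_Q$. Then:

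(I) There are at most four worst-case points.

(II) Given a vertex array, Algorithm 1 returns $Q$ exactly in $O(\log m)$ operations.

(III) Given a linear description, $Q$ can be computed within $\varepsilon$ in time polynomial in $L$ and $\log(1/\varepsilon)$.

*Proof.* Assume that $r>0$. A minimizer of $f$ is a maximizer for the mirrored instance, and by Proposition 3.3 it lies in that instance's regular zone. By Lemma 3.8, every worst-case point is therefore the exit point of one of the four best rays. This gives (I).

By Lemma 3.4, a comparison of $\Phi$ on two rays lets us discard all rays beyond the worse one, or beyond either one in a tie, without losing the best ray. Once the exit point of a ray is known, evaluating $\Phi$ takes $O(1)$ operations: truncate the ray at $\partial\Omega$ if necessary and evaluate $f$. The critical points of $f$ on an edge are roots of a polynomial of degree at most three. So step 2 takes $O(\log m)$ operations, and the feasible set $Z$ contains a worst-case point. This gives (II).

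For (III), run ternary search on directions. At each step choose two rational directions, in the original coordinates, from the middle third of the current angle. The exit point of each is found by one linear program [11]. The values of $\Phi$ are algebraic numbers of bounded degree and polynomial bit length, so they can be compared in polynomial time [12].

The region contains a disc of radius $2^{-\mathrm{poly}(L)}$ about the mean and lies in one of radius $2^{\mathrm{poly}(L)}$. The exit point is thus a $2^{\mathrm{poly}(L)}$-Lipschitz function of the direction. By Theorems 2.4 and 2.5, $J$ is $2^{\mathrm{poly}(L)}$-Lipschitz and can be evaluated to the required accuracy in polynomial time. After $\mathrm{poly}(L)+O(\log(1/\varepsilon))$ steps, it suffices to evaluate $J$ at one remaining exit point in each of the four sectors. ∎

**Corollary 4.2.** If $r\ge0$, then $\min_{\mathcal F}f$ can be computed within the same bounds for every convex polygon $\mathcal F\supseteq D$, with no restriction on $n$ or $R$.

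*Proof.* The argument for minimizers did not use Lemma 3.8. ∎

## 5 Lower bounds

### 5.1 Extremal datasets

We now show that none of the three radii can be increased by a fixed factor.

**Definition 5.1.** A *hard pair* for $Q$ consists of a dataset $D$ and a point $z^*$ with $f(z^*)>r>0$ and $p_+(z^*)<p(D)$, such that:

(i) $z^*$ is the only maximizer of $J$ on $\mathcal F_0=\operatorname{conv}(D\cup\{z^*\})$;

(ii) $\langle\nabla f(z^*),z-z^*\rangle<0$ for every $z\in D$;

(iii) at $z^*$, the second derivative of $f$ along the tangent line to the level curve is positive.

These conditions survive small perturbations of $D$ and $z^*$. For (i), condition (ii) makes $f$ decrease along all segments from $z^*$ into $\mathcal F_0$ within a fixed neighbourhood. Outside that neighbourhood, $J$ is below its maximum by a positive margin. The other conditions are strict inequalities.

Each of our datasets has only three distinct points.

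**Proposition 5.2.** Let $n=n_0+n_1+n_2$, with positive integers $n_i$. Suppose that $|P_i|^2=n/n_i-1$ for $i=1,2$, and that $\langle P_1,P_2\rangle=-1$. Put $P_0=-(n_1P_1+n_2P_2)/n_0$. Then the dataset with $n_i$ copies of $P_i$ has mean zero and identity covariance.

*Proof.* Direct substitution gives $\langle P_0,P_1\rangle=\langle P_0,P_2\rangle=-1$ and $|P_0|^2=n/n_0-1$. So the $3\times3$ matrix with rows $\sqrt{n_i/n}\,(1,P_i)$ has orthonormal rows. Its columns are then orthonormal too, which is the claim. ∎

Fix $r,\lambda\in(0,1)$. Choose $b_*\in(\lambda,1)$ so close to $1$ that
$$B(a):=(1-a)^2(a+3)+8(1-\lambda)a-2(1-b_*)(1+a)>0\qquad\text{on }[0,1].$$
For a length $A=o(\sqrt n)$, put $z^*=(A,b_*\kappa)$. In the rescaled coordinates (3), consider wedges with apex $z^*$ of the form
$$W_n=\{a\le1,\ \ b\le(4\lambda+o(1))(1-a)+b_*a\}.$$

**Proposition 5.3.** Fix $C>0$. For large $n$, $z^*$ is the only maximizer of $f$ on $W_n\cap\{a\ge-o(1),\ b\ge-C\}$. If $D\subseteq W_n$, then all conditions of Definition 5.1 hold, except possibly (i).

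*Proof.* For $a\ge0$, the function $\Gamma$ is nondecreasing in $b$, and strictly increasing if $a>0$. On the upper edge of the limiting wedge,
$$\Gamma(1,b_*)-\Gamma\big(a,\,4\lambda(1-a)+b_*a\big)=(1-a)B(a).$$
So $(1,b_*)$ is the only maximizer of $\Gamma$ on the limiting compact set.

At this point, the derivatives of $\Gamma$ along the two edges of the wedge are $-B(1)$ and $-2$. By Proposition 3.5(I), for large $n$ the derivatives of $\Gamma_n$ in all directions of the wedge are negative throughout a fixed neighbourhood. Uniform convergence handles the rest of the compact set. This proves the first claim and (ii).

At $z^*$ we have
$$rh^2-w(2+3h)=(1-b_*+o(1))\,rA^4/N^2>0,$$
which gives (iii) by Proposition 3.1. Finally $g(z^*)>0$, so $f(z^*)>r$, and $p_+(z^*)<p(D)$ by (4). ∎

**Lemma 5.4.** Let $Q$ be any of the three sensitivities, let $r\in(0,1)$, and let $\eta>0$. For all large $n$ there is a hard pair for $Q$ in which $D$ has size $n$, three distinct points and PCC $r$, and $\mathcal F_0$ has radius less than $(1+\eta)R_Q$.

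*Proof.* Choose $\lambda<1$ with $\lambda^{-1/2}<1+\eta$. In each case we specify $A$, $P_1$ and $P_2$, and take $D$ from Proposition 5.2. The lengths $|P_i|$ are prescribed only asymptotically, and $n/(1+|P_i|^2)\to\infty$, so we can make $n_1$ and $n_2$ integers. In each case the radius of $\mathcal F_0$ is $(1+o(1))A$.

*The sensitivity $\Delta_1r$.* Take $A=\lambda^{-1/3}R_r$, so that $\kappa\to\theta_r/(4\lambda)$. Let
$$P_1,P_2=\big(\pm\sqrt{1+c^2},\,-c\big),\qquad c\to1/\theta_r.$$
Then $P_0=(0,1/c)$. After rescaling, $P_0\to(0,4\lambda)$ and $P_1,P_2\to(0,-\lambda M/2)$. Proposition 5.3 therefore applies to all of $\mathcal F_0$. On the limiting triangle, $\Gamma$ is at least its value on the lower edge, which is
$$-\lambda Ma(1-a)+2b_*a^2+a^4\ \ge\ -\lambda(3+2a^2+a^4)+2b_*a^2+a^4\ \ge\ -3\lambda.$$
Since $3\lambda<2b_*+1=\Gamma(1,b_*)$, equation (4) shows that the increase at $z^*$ exceeds every decrease. This gives (i).

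*The sensitivity $\Delta_1p$.* Take $A=\lambda^{-1/2}R_p$, so that $\kappa\asymp n^{1/8}$ and $A/(64\kappa^3)\to\lambda^4\omega$. Let
$$P_1=l(\cos\varphi,-\sin\varphi),\qquad P_2=l(-\sin\varphi,\cos\varphi),\qquad l\sim4\lambda\kappa,\qquad \varphi=\tfrac12\arcsin l^{-2}.$$
Then $P_0=(-d,-d)$ with $d\sim1/l$. After rescaling, $P_0,P_1\to(0,0)$ and $P_2\to(0,4\lambda)$. Proposition 5.3 again applies to all of $\mathcal F_0$. Moreover $g(z^*)\to\infty$, so $p_+(z^*)=o(p(D))$.

Put $s=\min\{(d-l\sin\varphi)/l,\ b_*\kappa/A\}$. The first entry is asymptotic to $1/(2l^2)$. The four points $P_0,P_1,P_2,z^*$ all satisfy
$$\beta\ge s\alpha-d\qquad\text{and}\qquad\alpha\ge s\beta-d.$$
Hence $\alpha\beta\ge-d^2/(4s)$ on $\mathcal F_0$, and by (2) the same bound holds for $g$. Now
$$\frac{d^2}{4s}\to\max\Big\{\frac12,\ \frac{\lambda^2\omega}{b_*}\Big\}<\omega,$$
because $\omega>\ln2$ and $b_*>\lambda$. By (4), $p_+\le(2-c')p(D)$ on $\mathcal F_0$ for a constant $c'>0$. So the decrease of the p-value at $z^*$ exceeds every increase. Since $f>0$ on $\mathcal F_0$, the point $z^*$ is the only minimizer of $p_+$. This gives (i).

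*The sensitivity $\Delta_1^+r$.* Take $A=\lambda^{-1/4}R_+$ and $K=\theta_+/4$. Then $A\kappa\to K/\lambda$, and (5) reads $K\pi_1\pi_\tau=\mu_1+\mu_\tau$. Let
$$P_1=l_1(\cos\varphi_1,\sin\varphi_1),\qquad \sigma P_2=l_2(\cos\varphi_2,\sin\varphi_2),$$
where
$$l_1\sim\frac A{K\pi_\tau},\qquad l_2\sim\frac A{K\pi_1},\qquad \varphi_1=\frac{K\mu_\tau}{A^2},\qquad \varphi_1+\varphi_2=\arcsin\frac1{l_1l_2}.$$
Then $\langle P_1,P_2\rangle=-1$ and $\varphi_2\sim K\mu_1/A^2$. The coordinates of $P_0$ are asymptotic to $(-1/l_1,\,1/l_2)$.

Put $a_1=1/(K\pi_\tau)$ and $a_2=1/(K\pi_1)$. Both are at most $1/\theta_+<1$. The rescaled limits are as follows.

| | $P_0$ | $P_1$ | $P_2$ | $z^*$ |
|---|---|---|---|---|
| Point | $(0,\lambda T_1(0))$ | $(a_1,\lambda T_1(a_1))$ | $(0,-\infty)$ | $(1,b_*)$ |
| Image under $\sigma$ | $(0,\lambda T_\tau(0))$ | $(0,-\infty)$ | $(a_2,\lambda T_\tau(a_2))$ | $(0,-\infty)$ |

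Since $\lambda<b_*$, we get $\mathcal F_0\subseteq W_n\cap\{a\ge-o(1)\}$ for a suitable wedge. We also get
$$\sigma\mathcal F_0\subseteq\{-o(1)\le a\le1,\ \ b\le\lambda T_\tau(a)+o(1)\}.$$

Only points with $g>0$ can compete with $z^*$. Any such point with $\alpha+\beta\ge0$ and $\alpha\le A$ has $b\ge-2$. Indeed, if $\beta<0$, then (2) gives $\alpha|\beta|<r|z|^4/(8N)\le r\alpha^4/(2N)$, and so $|\beta|\le2\kappa$.

Now let $z\in\mathcal F_0\setminus\{z^*\}$ have $g(z)>0$. If $\alpha+\beta\ge0$, then Proposition 5.3 gives $f(z)<f(z^*)$. Otherwise the preceding bound applies to $\sigma z$, whose rescaled coordinates are therefore bounded. Since $T_\tau$ is a tangent to a convex curve, $2aT_\tau(a)\le3-a^4$ on $[0,1]$. At $\sigma z$, then,
$$\Gamma_n\le\lambda(3-a^4)+a^4+o(1)\le1+2\lambda+o(1).$$
This is eventually below the value $1+2b_*+o(1)$ at $z^*$. As $f(\sigma z)=f(z)$, we obtain (i). ∎

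### 5.2 From hard pairs to lower bounds

Fix a hard pair that is rational in the original coordinates. Then $f^2$ is a rational function with rational coefficients. We can therefore choose rational affine coordinates $(u,v)$ centred at $z^*$ in which $f_u=0$ and $f_v<0$ at $z^*$. By (ii), $v>0$ on $D$.

The level curve through $z^*$ is locally a graph $v=\gamma(u)$. By (iii), $\gamma''(0)=-(f^2)_{uu}/(f^2)_v$ is a positive rational number. After scaling $v$, we have $\gamma(u)=u^2+O(u^3)$.

**Proposition 5.5.** There are constants $\delta_0,c,C>0$ with the following property. Let $S$ be a nonempty compact set within distance $\delta_0$ of $z^*$, and suppose that $d(S):=\min_S(v-\gamma(u))\ge0$. Then $\mathcal F=\operatorname{conv}(D\cup S)$ satisfies
$$c\,d(S)\le J(z^*)-\max_{\mathcal F}J\le C\,d(S).$$

*Proof.* Keep $\gamma$ on a small interval $[-u_0,u_0]$, and extend it by its tangent lines to a convex function on $\mathbb R$. If $u_0$ is small, then $v-\gamma(u)>0$ on $D$. This function is concave, so for small $\delta_0$ its minimum on $\mathcal F$ is $d(S)$.

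Near $z^*$, the objective $J$ is a smooth function of $f$ with positive derivative. So in a neighbourhood $U$ of $z^*$, the difference $J(z^*)-J$ lies between two positive constant multiples of $v-\gamma(u)$. Outside $U$, condition (i) gives $J\le J(z^*)-c'$ on $\mathcal F$ for a constant $c'>0$, provided that $\delta_0$ is small. ∎

**Theorem 5.6.** Let $Q\in\{\Delta_1^+r,\Delta_1r,\Delta_1p\}$, let $\eta>0$, and let $I\subseteq(0,1)$ be a nonempty open interval. For all sufficiently large $n$ there is a rational dataset $D$ of size $n$, with $r\in I$, for which the following hold. In each statement $D$ is fixed, and $\mathcal F$ ranges over convex polygons containing $D$ with $R\le(1+\eta)R_Q$.

(I) There can be arbitrarily many worst-case points.

(II) Every algorithm that computes $Q$ from a vertex array of length at most $m$ must read $\Omega(m)$ vertices in the worst case. This remains true for randomized algorithms with success probability $2/3$ and additive error $c_D/m^2$, for a constant $c_D>0$.

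(III) Given a linear description and $\varepsilon$ in binary, computing $Q$ within $\varepsilon$ is NP-hard.

*Proof.* Take the hard pair of Lemma 5.4 for some $r\in I$, and perturb its four distinct points to rational ones. Shrink $\delta_0$ so that all the regions of Proposition 5.5 satisfy the bound on $R$.

(I) Fix a small $\delta>0$ with $\gamma''\ge1$ on $[0,\delta]$, and put $u_i=i\delta/k$ for $0\le i\le k$. Let $S$ consist of the points $(u_i,\gamma(u_i))$. By Proposition 5.5, all $k+1$ of them are worst-case points.

(II) Take $k=m-4$ and $s=(\delta/k)^2/4$. Let $S_0$ consist of the points $(u_i,\gamma(u_i)+s)$. For $0<j<k$, obtain $S_j$ from $S_0$ by lowering the $j$th point by $s$.

The second differences of the heights in $S_0$ are at least $4s$, so each $S_j$ is a strictly convex chain. For small $\delta$, the dataset lies strictly above the line through any two consecutive points, and above the line through the two endpoints. Hence all points of $S_j$ are vertices of $\operatorname{conv}(D\cup S_j)$. The remaining vertices, at most three, are determined by $D$ and the two endpoints.

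The vertex array for $S_j$ thus differs from that for $S_0$ in only the $j$th chain entry. However, $d(S_j)=0$ and $d(S_0)=s$, so the values of $Q$ differ by at least $cs=\Omega(m^{-2})$. To distinguish the two inputs, an algorithm run on $S_0$ must read that entry with probability at least $1/3$. Summing over $j$ gives the bound.

(III) We use a variant of Matsui's linearization of a square [7]. Take a 3-CNF formula on $k$ variables with three literals in each clause. We may assume that $k$ is large. Introduce real variables $\xi_i\in[0,1]$ and $\zeta_{ij}=\zeta_{ji}$, with
$$\zeta_{ii}=\xi_i,\qquad \max\{0,\xi_i+\xi_j-1\}\le\zeta_{ij}\le\min\{\xi_i,\xi_j\}.$$
Give the literals the values $\xi_i$ and $1-\xi_i$, and require the values in each clause to sum to at least $1$. This polytope is nonempty, since all variables may equal $1/2$. Put
$$U=\sum_i4^{-i}\xi_i,\qquad V=\sum_{i,j}4^{-i-j}\zeta_{ij}.$$

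Each $\zeta_{ij}-\xi_i\xi_j$ is the covariance of two Bernoulli variables with means $\xi_i$ and $\xi_j$. Conditioning on the first shows that its absolute value is at most $\xi_i(1-\xi_i)$. Therefore
$$V-U^2\ge\sum_i\xi_i(1-\xi_i)\,4^{-i}\Big(4^{-i}-2\sum_{j>i}4^{-j}\Big)\ge\frac13\sum_i16^{-i}\xi_i(1-\xi_i)\ge0.$$

A satisfying assignment gives $V=U^2$. If the formula is unsatisfiable, then every feasible point has some $\xi_i\in[1/3,2/3]$, since otherwise rounding would satisfy every clause. In that case $V-U^2\ge\frac2{27}16^{-k}$ throughout the polytope.

Choose a rational $C_1$ with $|\gamma(u)-u^2|\le C_1|u|^3$ near zero, and put $\delta=32^{-k}$. Let $S$ be the image of the polytope under
$$(u,v)=(\delta U,\ \delta^2V+C_1\delta^3).$$
If the formula is satisfiable, then $0\le d(S)\le2C_1\delta^3$. Otherwise $d(S)\ge\frac2{27}16^{-k}\delta^2$. The ratio of the second bound to the first tends to infinity. By Proposition 5.5, we can decide satisfiability by computing $Q$ for $\operatorname{conv}(D\cup S)$ and for $\mathcal F_0$, each to accuracy $2^{-O(k)}$, and comparing the two values.

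It remains to give a linear description of $\operatorname{conv}(D\cup S)$. Introduce nonnegative weights summing to one, one for $S$ and one for each distinct data point. Multiply all constant terms in the description of $S$ by its weight, and add the weighted data points to the projected point. Since the polytope is bounded, this describes the convex hull, and it has polynomial size. ∎

## 6 Discussion

The three exponents have a common source in the quartic term of (2). The hyperbolic approximation omits this term, which reverses the curvature of the level curves near the whitened axes. From radius of order $n^{1/4}$, the largest increase of a positive PCC can occur where the curvature is reversed. Lemma 3.7 then forces the region to permit a decrease as well, and decreases are always easy to compute. This decrease outweighs the increase up to radius of order $n^{1/3}$. It still more than doubles the p-value up to radius of order $n^{3/8}$.

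The results have several limitations. The thresholds are asymptotic, and our compactness argument gives no explicit $n_0$. The lower bounds use specially built datasets, with constants that depend on the dataset. NP-hardness concerns exponentially small errors and does not exclude running times polynomial in $1/\varepsilon$. Lemma 3.4 and Corollary 4.2, by contrast, hold at every sample size.

One direction for future work is the regime $r\asymp n^{-1/2}$ of borderline significance. There the formulas for $R_r$ and $R_p$ are both of order $\sqrt n$, so the quartic limit no longer applies. Another is to find the corresponding radii for Harary's $k$-ary sensitivities, in which several points are added at once.

## 7 Conclusion

For large samples with correlation bounded away from $0$ and $\pm1$, we have determined how far the fast computation of primary sensitivity extends from rectangles to convex polygons. Below explicit Mahalanobis radii of order $n^{1/4}$, $n^{1/3}$ and $n^{3/8}$, four unimodal searches give the upward sensitivity, the sensitivity of the PCC and the sensitivity of its p-value. Datasets with three distinct points show that none of these radii can be enlarged by a fixed factor.
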